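# The Optimal Trade-off between Occupancy and Replacements in Online Gradient-Based Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based caching policies compute a storage probability for each of $N$ items and then sample the cache content. The logarithmic-time policy OGB of Carra and Neglia samples items independently, using permanent random numbers. This minimizes replacements, but the occupancy of a cache of size $C$ fluctuates by order $\sqrt C$. They propose, as future work, to reduce these fluctuations by correlating the items.

We determine how far this can go when the probabilities are preserved exactly and a fraction $\varepsilon$ of extra replacements is allowed. If the content depends only on the current probabilities and on permanent randomness, the best standard deviation is $(1-\varepsilon+o(1))\sqrt C$ as $C$ and $N/C$ grow. If the sampler may use its history, the best standard deviation is $\Theta(\min\{\sqrt C,1/\varepsilon\})$, up to an additive constant. We attain both bounds in $O(\log N)$ expected amortized time per request, with the regret of OGB unchanged. For large batches, both lower bounds hold even for samplers tailored to OGB. For large catalogs, the second holds at every batch size, up to a logarithmic factor.

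## 1 Introduction

A cache is judged by its hits, but it also consumes storage and the bandwidth needed to fetch items. No-regret policies [16, 18] guarantee, on every request sequence, nearly as many hits as the best static allocation. Those based on gradient descent maintain storage probabilities and let a *sampler* choose the content. The probabilities determine the expected hits, while the sampler determines the use of storage and bandwidth.

Carra and Neglia [8] showed that such a policy, called OGB, can run in $O(\log N)$ amortized time per request. They use Poisson sampling with permanent random numbers [7]. No sampler with the same probabilities makes fewer replacements in expectation. However, the occupancy equals $C$ only on average.

**Limitation of the prior work.** Existing guarantees for exact probabilities cover two extremes. Independent sampling wastes no replacements and fluctuates by order $\sqrt C$ [8, 17]. Fixed-size sampling does not fluctuate and loses a constant factor in replacements [1, 5, 9]. To our knowledge, the trade-off between these extremes has not been determined. In particular, it was not known how much the correlation proposed in the conclusion of [8] could achieve.

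**Contributions.** We call the relative excess of replacements the *overhead*, and the worst-case standard deviation of the occupancy the *spread*.

- We construct a sampler with overhead $\varepsilon$ and spread $O(1/\varepsilon)$, independently of $C$ and $N$. It retains the regret and the logarithmic complexity of OGB.
- We prove a matching lower bound for all online samplers, whatever their running time. A bound weaker by a logarithmic factor holds on the trajectories of OGB itself, even without batching.
- We find the trade-off, with its leading constant, for *memoryless* samplers, whose output depends only on the current probabilities and a permanent seed. Each percent of extra replacements removes one percent of the spread. Reaching spread $o(\sqrt C)$ thus doubles the replacements, whereas overhead $o(1)$ suffices with history.

**Roadmap.** Section 2 sets up the problem and Section 3 states the results. Section 4 constructs the main sampler, and Section 5 proves the lower bounds. Sections 6 and 7 discuss related work and open questions. The appendices complete the upper bounds.

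## 2 Background and motivation

### 2.1 The OGB policy

Let $1\le C<N$ be integers, and let $\mathcal F_{N,C}=\{f\in[0,1]^N:\sum_i f_i=C\}$. OGB starts with all components equal to $C/N$. On a request for item $j$, it adds $\eta$ to $f_j$ and takes the Euclidean projection onto $\mathcal F_{N,C}$. The result is

$$f_i\leftarrow\min\{1,(f_i+\eta\mathbf 1\{i=j\}-\tau)_+\},$$

for a *shift* $\tau\in[0,\eta]$. One request therefore moves $f$ by at most $2\eta$ in $\ell_1$.

The cache is refreshed every $B$ requests. For $T$ requests and $\eta=\sqrt{C(1-C/N)/(TB)}$, the regret is at most $\sqrt{C(1-C/N)TB}$ [8]. This holds for any sampler that preserves the probabilities.

The positive components are stored lazily as $f_i=\tilde f_i-\rho$, with a global offset $\rho$ and a search tree on the $\tilde f_i$. The shift can be found by scanning the smallest positive components in order. A component vanishes at most once between two requests for its item, so the total time is $O((N+T)\log N)$. As in [8], arithmetic operations have unit cost.

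### 2.2 Overhead and spread

A *trajectory* is a finite sequence $f_0,f_1,\ldots$ in $\mathcal F_{N,C}$, fixed independently of the sampler's random seed. From $f_0,\ldots,f_t$ and the seed, a *sampler* outputs $x_t\in\{0,1\}^N$ with $\mathbb E x_t=f_t$. The occupancy is $|x_t|=\sum_i x_{t,i}$. The sampler is *memoryless* if $x_t$ depends only on $f_t$ and the seed.

The *movement* of the trajectory is $P=\sum_t\|f_t-f_{t-1}\|_1$. A *flip* is an insertion or an eviction. The *waste* is the expected number of flips minus $P$:

$$\sum_t\sum_i\Big(\mathbb E|x_{t,i}-x_{t-1,i}|-|f_{t,i}-f_{t-1,i}|\Big).\tag{1}$$

Every term of (1) is nonnegative. In expectation, half of the flips are fetches.

A sampler has **overhead** $\varepsilon$ if its waste is at most $\varepsilon P$ on every trajectory. It has **spread** $\sigma$ if $\mathbb E(|x_t|-C)^2\le\sigma^2$ on every trajectory and at every time.

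The sampler of [8] draws independent uniform numbers $p_i$ once, and caches item $i$ whenever $p_i\le f_i$. It is memoryless, with overhead $0$ and spread $\sqrt C$.

A sampler designed jointly with OGB might exploit the form of its updates, so we also prove lower bounds under a weaker requirement. Fix $N,C,B$. An *OGB sampler* is a family of samplers, one for each of infinitely many horizons $T$. Each must meet its guarantees only on the trajectories that OGB produces, at refresh times, from at most $T$ requests.

### 2.3 Motivation

Under independent sampling, a movement of $k$ changes the occupancy by about $\sqrt k$. Correcting this error once per $k$ units of movement suggests spread $\sqrt k$ at overhead $1/\sqrt k$.

There are two difficulties. Simply evicting items from an overfull cache biases the probabilities. Also, a correction must be computed without scanning the lazily stored vector $f$.

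## 3 Solution overview

Our sampler gives each item $i$ a permanent uniform number $p_i\in(0,1)$ and a permanent level $\ell(i)$, with $\Pr(\ell(i)=\ell)=2^{-\ell}$ for $\ell\ge1$. All these draws are independent. Each level cancels the sampling error of the preceding one.

Put $w(u)=\min\{u,1-u\}$. From an *anchor* state $h$, Section 4 computes multipliers $M_\ell(h)\in[-1,1]$. The content at state $f$ is

$$x(h,f)_i=\mathbf 1\{p_i\le f_i-M_{\ell(i)}(h)\,w(f_i)\}.\tag{2}$$

> **Algorithm 1: the sampler, with parameter $k\ge256$**
>
> 1. Set $h=f_0$, run Rebalance$(h)$, and output $x(h,f_0)$.
> 2. At each later refresh $t$:
>    - If the movement since $h$ was set is at least $k$, set $h=f_t$ and run Rebalance$(h)$.
>    - Output $x(h,f_t)$.

**Theorem 1.** *For every $\varepsilon\in(0,1]$, Algorithm 1 with a suitable $k=\Theta(\varepsilon^{-2})$ has overhead $\varepsilon$ and spread $O(\min\{\sqrt C,1/\varepsilon\})$. Combined with OGB, for any $B$ and any $T\ge C\log^2(2C)$, it runs in expected total time $O((N+T)\log N)$.*

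**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $N\ge3C$ and $\varepsilon\in(0,1/2]$.*

*(a) Every sampler with overhead $\varepsilon$ and spread $\sigma$ satisfies*

$$\sigma\ge c\min\{\sqrt C,1/\varepsilon\}-1.$$

*So does every such OGB sampler if $B\ge3C$.*

*(b) For every $B\ge1$, every OGB sampler with overhead $\varepsilon$ and spread $\sigma$ satisfies*

$$\sigma\ge c\min\Big\{\sqrt C,\ \frac NC,\ \frac1{\varepsilon\log(1/\varepsilon)}\Big\}-1.$$

Algorithm 1 uses history only through its anchor. The next theorem shows that some use of history is indispensable.

**Theorem 3.** *Let $\varepsilon\in[0,1]$.*

*(a) Every memoryless sampler with overhead $\varepsilon$ and spread $\sigma$ satisfies*

$$\sigma^2\ge C\Big[(1-\varepsilon)^2-O\big(\sqrt{C/N}\big)\Big].$$

*If $\min\{N,B\}>C\ge2$, the same holds for memoryless OGB samplers, with $C-1$ in place of $C$ and $\min\{N,B\}-1$ in place of $N$.*

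*(b) Some memoryless sampler has overhead $\varepsilon$, the running time of Theorem 1, and spread*

$$(1-\varepsilon)\sqrt C+O\big(C^{3/8}\log^{1/4}(2C)\big).$$

## 4 Updating the Sample

### 4.1 Correcting the Occupancy: Main Idea

The error that one level passes to the next must have mean zero, to preserve the probabilities. It must also be bounded, to keep the thresholds in $[0,1]$. Ordinary truncation destroys the first property. We truncate each term with a factor independent of that term, borrowing the leave-one-out device of the Stein–Chen method [10].

**Lemma 4.** *Let the $y_i$ be independent Bernoulli variables with means $q_i$, and let $I=\sum_i(y_i-q_i)$. Fix $L\ge1$ and bits $a_i$. Define $Q=\sum_i|a_i-q_i|$ and*

$$g(s)=\min\{1,(2-|s|/L)_+\},\qquad Y=\sum_i(y_i-q_i)\,g(I-y_i+1-a_i).$$

*Then $\mathbb EY=0$, and $Y=I$ whenever $|I|\le L-1$. Moreover,*

$$|Y|\le\min\{L,|I|\}+Q/L,\qquad |Y-I|\le|I|+Q/L.$$

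*Proof.* Since $I-y_i$ is independent of $y_i$, every term has mean zero. The argument of $g$ is $I$ if $y_i\ne a_i$, and $I\pm1$ otherwise. This gives the second claim. As $g$ is $1/L$-Lipschitz, it also gives $|Y-Ig(I)|\le Q/L$. The two bounds follow from $0\le g\le1$ and $|sg(s)|\le L$. ∎

### 4.2 Correcting the Occupancy: The Algorithm

For a state $h$, define

$$W_\ell=\sum_{\ell(i)=\ell}w(h_i),\qquad v_\ell=\mathbb EW_\ell=2^{-\ell}\sum_iw(h_i).$$

Level $\ell$ is *active* if $v_\ell\ge k$. It is *regular* if, in addition, $W_\ell\le2v_\ell$ and $W_{\ell+1}\ge v_\ell/4$.

> **Algorithm 2: Rebalance$(h)$**
>
> Set $M_1=Z_0=0$. For $\ell=1,2,\ldots$:
>
> 1. For the items of level $\ell$, put $q_i=h_i-M_\ell w(h_i)$ and $y_i=\mathbf 1\{p_i\le q_i\}$. Let $I_\ell=\sum_{\ell(i)=\ell}(y_i-q_i)$.
> 2. If $\ell$ is regular, let $Z_\ell$ be the variable $Y$ of Lemma 4 for these items, with $L=v_\ell/8$ and $a_i=\mathbf 1\{h_i>1/2\}$. Set $M_{\ell+1}=Z_\ell/W_{\ell+1}$.
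> 3. Otherwise set $Z_\ell=M_{\ell+1}=0$.

If $|M_\ell|\le1$, then $q_i\in[0,1]$ and $|a_i-q_i|\le2w(h_i)$. On a regular level this gives $Q/L\le32$, so

$$|Z_\ell|\le v_\ell/8+32\le v_\ell/4\le W_{\ell+1}.$$

By induction, all multipliers lie in $[-1,1]$.

Let $\mathcal G_\ell$ be generated by all level assignments and by the $p_i$ with $\ell(i)\le\ell$. Then $M_{\ell+1}$ is $\mathcal G_\ell$-measurable. By Lemma 4, it has mean zero given $\mathcal G_{\ell-1}$. Hence, for fixed $h,f,f'$,

$$\mathbb E\,x(h,f)=f,\qquad \mathbb E\|x(h,f)-x(h,f')\|_1=\|f-f'\|_1.\tag{3}$$

The second identity follows from the first because $x(h,f)_i$ is nondecreasing in $f_i$. The anchor depends only on the trajectory. Thus Algorithm 1 preserves the probabilities, and it wastes flips only when the anchor changes. Appendix A bounds this waste and the spread.

### 4.3 Time Complexity

Levels above $\log_2C$ have multiplier zero and can be merged. We divide the items with $f_i>0$ into $O(\log(2C))$ classes, according to their level, whether $f_i>1/2$, and whether they are cached. Each class keeps its size and its sum of $\tilde f_i$. These totals determine $v_\ell$, $W_\ell$, $I_\ell$ and $Z_\ell$.

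Each class also stores its points $(\tilde f_i,p_i)$ in the structure of Jacob and Brodal [13, Theorem 1]. For up to $N$ points in the plane, it supports insertions and deletions in $O(\log N)$ amortized time. It returns the extreme point in a given direction in $O(\log N)$ time.

Within a class, the threshold in (2) minus $p_i$ equals $(1\pm M_\ell)\tilde f_i-p_i$ plus a term common to the class. So if any item has the wrong cache status, an extreme point does. This point does not depend on $\rho$. We store it, and recompute it only when the class or its multiplier changes.

At a refresh, we first update the items that were requested, reached zero, or fell from above $1/2$ to at most $1/2$. The search tree of OGB finds the last two groups. There are $O(N+T)$ such events in total. The movement since the previous refresh is twice the sum of the net increases, which occur only at requested items.

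We then process the levels in order, flipping extreme points until all statuses agree with (2). During a rebalance, $M_{\ell+1}$ is computed once level $\ell$ is correct. A refresh costs $O(\log(2C))$, plus $O(\log N)$ per event or flip. A rebalance costs a further $O(\log(2C)\log N)$.

Since $P\le2\eta T$, there are at most $1+2\eta T/k$ rebalances, and at most $4\eta T$ flips in expectation. The assumption on $T$ gives $\eta\le1/\log(2C)$, which proves the time bound of Theorem 1.

## 5 Bounding the Spread from Below

In this section, $O(\eta)$, $O(1/\eta)$ and $o(1)$ refer to $\eta\to0$ with $N,C,B$ fixed. Since $T=\Theta(\eta^{-2})$, a trace of $O(1/\eta)$ requests fits within the horizon.

### 5.1 From Trajectories to Request Traces

**Lemma 5.** *Let $f,f'\in\mathcal F_{N,C}$ and $\delta=\max_i(f_i-f'_i)$. Some sequence of $O(1/\eta)$ batches takes OGB from $f$ to within $O(\eta)$ of $f'$. Along it, each component decreases by at most $\delta+O(\eta)$ in total, and the movement is at most*

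$$2\delta\,|\mathrm{supp}\,f'|+2\sum_{i\notin\mathrm{supp}\,f'}f_i+O(\eta).$$

*Proof.* While the largest deficit $D$ relative to $f'$ exceeds $\eta$, request an item with that deficit. If $R$ is the Euclidean distance to $f'$, then $D\ge R/(2N)$. Projection is nonexpansive, so $R^2$ decreases by at least $2\eta D-\eta^2\ge\eta R/(2N)$. Thus $R$ decreases by at least $\eta/(4N)$. The process stops after $O(1/\eta)$ requests, at $\ell_1$ distance at most $2N\eta$.

A requested item stays below its target. Just before the last request, some item exceeds its target. That item was never requested, and it has lost the sum of all earlier shifts. The shifts therefore sum to at most $\delta+\eta$.

Items outside the support of $f'$ are never requested, and the movement is at most twice the total decrease. Completing the last batch arbitrarily adds $O(\eta)$. ∎

With large batches, OGB can follow any trajectory without detours.

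**Lemma 6.** *Let $m=\min\{N,B\}-1\ge C\ge2$, and let $G\subset\mathcal F_{m,C-1}$ be finite. An OGB sampler with overhead $\varepsilon$ and spread $\sigma$ yields a sampler for all trajectories in $G$, with spread $\sigma$ and waste at most $\varepsilon(P+6C)$. If the former is memoryless, the latter is memoryless with overhead $\varepsilon$.*

*Proof.* Call item $m+1$ the *pad*. Use Lemma 5 to approach the state with the pad at $1$ and items $1,\ldots,m$ at $(C-1)/m$.

Next, request item $1$ until all items beyond the pad vanish. Each shift is at least $\eta/N$, so boundedly many requests suffice. Then request the pad until it equals $1$. It gains at least $\eta/2$ per request before the last, so boundedly many suffice again. Further requests for the pad do nothing, and we use them to complete the batch. We reach a state $f^*$ with movement at most $4C+o(1)$.

Consider a batch that starts with $m$ requests to items $1,\ldots,m$: two for $a$, none for $b$, and one for each other item. All its remaining requests go to the pad. If the first $m$ components lie in $[3\eta,1-3\eta]$, each of the first $m+1$ shifts equals $\eta/(m+1)$. The batch then transfers exactly $\eta$ from $b$ to $a$ and changes nothing else.

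Approximate each state of $G$, within $o(1)$, by a fixed point of $f^*+\eta\mathbb Z^m$ whose first $m$ components lie in this range and sum to $C-1$. The batches above join any two such points with movement equal to their distance. A trajectory in $G$ thus becomes, online, a trace with movement at most $P+6C+o(1)$.

Record the samples at the approximating points, restricted to the first $m$ items. Omitting the intermediate samples cannot increase the flips. At these points the pad is cached, and the items beyond it are not.

There are countably many trajectories in $G$, and each sample has finitely many values. The joint laws of the recorded samples therefore converge along a subsequence of horizons. The limit is the required sampler, and it inherits memorylessness. In that case, alternating many times between two states removes the additive term. ∎

### 5.2 Arbitrary Samplers

*Proof of Theorem 2.* We may assume $\sigma\le C/100$. Take integers $1\le n\le C/100$ and $s\ge0$ with $(2+2^s)C\le N$. If a choice of $n$ below gives zero, the claimed bound is trivial for small $c$.

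**The trajectory.** Start with a *pool* of $2C$ items at $1/2$, and perform $r=\lfloor C/(2n)\rfloor\ge C/(3n)$ rounds. Before a round, $u$ items are at $1$, and the other $2C-u$ items form the pool, each at $(C-u)/(2C-u)$. The round has three steps.

1. Lower the pool to $\varphi=(C-u-n)/(2C-u-n)\in[1/3,1/2]$. Divide the released mass $\mu=n(1-\varphi)$ equally among $C$ additional *reserve* items.
2. Double the number of reserve items $s$ times, each time dividing $\mu$ equally.
3. Choose a uniformly random set $K$ of $n$ pool items. Raise them to $1$ and empty the reserve.

**The forced flips.** Let $x,x'$ be the samples before and after step 3. Let $\gamma$ be the fraction of the pool cached in $x$. The number of cached reserve items has mean $\mu\le n$, so

$$\mathbb E|\gamma-\varphi|\le\frac{\sigma+2n}{3C/2}\le0.02,\qquad \mathbb E\gamma(1-\gamma)\ge\frac29-0.02>\frac15.$$

Let $H$ count the items of $K$ cached in $x$, and put $b=u+n+\gamma(2C-u)-C$. If no pool item outside $K$ flipped, we would have $|x'|-C=b-H$. These items therefore flip at least $|H-b|-\big||x'|-C\big|$ times.

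Both $x$ and $b$ are determined before $K$ is drawn. Generate $K$ by drawing $n$ disjoint random pairs from the pool and choosing one item of each pair by a fair coin. Let $D\le n$ count the pairs with exactly one item in $x$. Then $\mathbb ED\ge2n\,\mathbb E\gamma(1-\gamma)\ge2n/5$.

Given $x$ and the pairs, $H-b$ is a constant plus half a sum of $D$ independent signs. By Hölder's inequality, that sum has expected absolute value at least $\sqrt{D/3}\ge D/\sqrt{3n}$. Adding a constant to a symmetric variable cannot decrease its expected absolute value. Hence the pool items outside $K$ flip, in expectation, at least

$$\sqrt n/9-\sigma\tag{4}$$

times.

**Part (a).** Take $s=0$. Each round has movement at most $4n$. The probabilities of the items counted in (4) do not change in step 3, so their flips are waste. Averaging over the sets $K$ gives

$$\sigma\ge\sqrt n/9-4\varepsilon n.$$

The choice $n=\lfloor\min\{C/100,(72\varepsilon)^{-2}\}\rfloor$ gives $\sigma\ge\sqrt n/18$.

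For OGB samplers with $B\ge3C$, apply this argument to the sampler of Lemma 6. Its additive term $6C=O(rn)$ changes only the constants.

**Part (b).** Take $s=\lceil\log_2(72\sqrt n)\rceil$, and visit the states of the trajectory using Lemma 5. Up to $o(1)$, the movements are bounded as follows.

| Transition | Bound on $\delta$ | Target support | Movement |
|---|---|---|---|
| Reaching the first state | $1$ | $2C$ | $6C\le18rn$ |
| Step 1 | $n/C$ | $3C$ | $6n$ |
| Doubling to $2^aC$ reserve items | $n/(2^aC)$ | $(2+2^a)C$ | $4n$ |
| Step 3 | $n/(2^sC)$ | $2C$ | $6n$ |

Thus $P\le(30+4s)rn+o(1)$. The bound (4) still holds up to $o(1)$, because every probability is within $O(\eta)$ of its target.

During step 3, each pool item outside $K$ returns to its starting value, up to $O(\eta)$. Its movement is therefore at most $2n/(2^sC)+o(1)$. Together these items move by at most $4n/2^s+o(1)\le\sqrt n/18+o(1)$. Subtracting this from (4) and letting $\eta\to0$ gives

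$$\sigma\ge\sqrt n/18-\varepsilon(30+4s)n.$$

Let $\Lambda$ be the minimum in part (b), and take $n=\lfloor(c'\Lambda)^2\rfloor$ for a small absolute constant $c'$. The constraints on $n$ and $s$ hold, since $2+2^s\le146\sqrt n$. Also $s=O(\log(1/\varepsilon))$, so $\sigma\ge\sqrt n/36$. ∎

### 5.3 Memoryless Samplers

*Proof of Theorem 3(a).* We may assume $\sigma^2\le C$. Take integers $n>C$ and $d\ge2$ with $nd\le N$, and put

$$a=C/n,\qquad \nu=1-1/d,\qquad \kappa=(C+4)/(n-1).$$

Identify a set of $n$ items with the state that equals $a$ on this set and zero elsewhere. Two sets that differ by one swap are at distance $2a$. The swapped items already account for $2a$ expected flips. Hence

$$\text{their } n-1 \text{ common items flip at most } 2a\varepsilon \text{ times in expectation.}\tag{5}$$

Draw a uniformly random injection $\pi:[n]\times[d]\to[N]$ and a uniform $z\in[d]^n$. In the state $\{\pi(j,z_j):j\in[n]\}$, let $y_j$ indicate that $\pi(j,z_j)$ is cached. Put $S=\sum_jy_j-C$, so that $\mathbb ES^2\le\sigma^2$.

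We use the operators of the Efron–Stein decomposition [11]. For a function $F$ of $z$, let $D_jF$ be $F$ minus its average over $z_j$. Let $\Delta_jF$ be $F$ minus its value after $z_j$ is replaced by an independent copy. The $D_j$ are commuting orthogonal projections, so for $j\ne l$,

$$\mathbb E[F\,D_jF']=\tfrac12\mathbb E[\Delta_jF\,\Delta_jF'],\qquad \mathbb E[D_jF\,D_lF']=\tfrac14\mathbb E[\Delta_l\Delta_jF\;\Delta_l\Delta_jF'].\tag{6}$$

We bound the variance of $S$ through its correlation with $U=\sum_jD_jy_j$.

**Diagonal terms.** We claim that

$$\Gamma:=\sum_j\mathbb E(D_jy_j)^2\ge\nu C(1-\kappa).\tag{7}$$

Let $A$ be a uniform set of $n-1$ items, and let $i,i'$ be distinct uniform items outside it. Let $\psi$ be the probability that $i$ is cached in state $A\cup\{i\}$ and $i'$ is cached in state $A\cup\{i'\}$. Then $\mathbb E(\Delta_jy_j)^2=2\nu(a-\psi)$, so $\Gamma=n\nu(a-\psi)$.

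Form $A'$ from $A$ by deleting a uniform item and adding both $i$ and $i'$. The sets $A\cup\{i\}$ and $A'$ differ by one swap. Given these two sets, $i$ is uniform among their common items. By (5), its status differs with probability at most $2a\varepsilon/(n-1)$. The same holds for $i'$.

Given $A'$, the pair $(i,i')$ is uniform in $A'$. Both are cached in that state with probability at most $(C^2+\sigma^2-C)/(n(n-1))\le aC/(n-1)$. Thus $\psi\le a\kappa$, which proves (7).

**Off-diagonal terms.** For $j\ne l$, put $u_j=\Delta_jy_j$ and $v_{jl}=\Delta_jy_l$. Sums below run over ordered pairs. By (5),

$$\tfrac12\sum_{j\ne l}\mathbb E|v_{jl}|\le\nu\varepsilon C.$$

Since $|u_j|\le1$, the quantity

$$J=\tfrac12\sum_{j\ne l}\mathbb E\big[u_jv_{jl}+|v_{jl}|\big]$$

is nonnegative. The first identity in (6) gives

$$\mathbb E[SU]=\Gamma+\tfrac12\sum_{j\ne l}\mathbb E[u_jv_{jl}]\ge\Gamma+J-\nu\varepsilon C.$$

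Whenever $|u|,|u'|\le1$, we have $(u-u')(v-v')\le uv+u'v'+|v|+|v'|$. Apply this to $(u_j,v_{jl})$ before and after resampling $z_l$. The second identity in (6) then gives $\mathbb EU^2\le\Gamma+J$.

**Conclusion.** Expanding $\mathbb E(S-(1-\varepsilon)U)^2\ge0$ and using (7), we obtain

$$\sigma^2\ge(1-\varepsilon^2)(\Gamma+J)-2\varepsilon(1-\varepsilon)\nu C\ge\nu C\big[(1-\varepsilon)^2-\kappa\big].$$

Take $n=\lceil\sqrt{CN}\rceil$ and $d=\lfloor N/n\rfloor$. These are admissible when $N/C$ exceeds an absolute constant, and otherwise the claim is trivial. Both $1/d$ and $\kappa$ are $O(\sqrt{C/N})$.

The proof uses finitely many states, so Lemma 6 gives the statement for OGB samplers. ∎

In particular, correlating the permanent random numbers themselves is of almost no use. For any joint law of uniform numbers $p_i$, the rule $x_i=\mathbf 1\{p_i\le f_i\}$ has overhead zero. Some state therefore has occupancy variance at least $C(1-O(\sqrt{C/N}))$. By Lemma 5, OGB can be driven arbitrarily close to that state at every batch size.

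## 6 Related work

Gradient-based caching was introduced by Paschos et al. [16], and its rounding was studied by Si Salem et al. [17, 18]. Ben Mazziane et al. [4] obtain a hard capacity and regret of optimal order in asymptotically constant amortized time. Their policy perturbs request counts and does not reproduce the probabilities of OGB. Blum, Burch and Kalai [5] round arbitrary trajectories to exactly $C$ items at a constant-factor cost, by maintaining a distribution over cache states.

Memoryless sampling of exactly $C$ items is known as correlated sampling on the hypersimplex, where $1+\varepsilon$ is called the stretch. Naor et al. [14] obtained stretch $O(\log C)$. Anari, Haqi and Ma [1] gave a conditional constant bound, and Cesari and Colomboni [9] made constant stretch unconditional. Stretch $2$ is asymptotically necessary already for $C=1$ [2, 3]. That lower bound corresponds to the endpoint $\sigma=0$ of Theorem 3(a), which extends it to the whole trade-off curve.

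In survey sampling, sequential Poisson sampling [15] fixes the sample size but only approximates the probabilities. Passing mean-zero corrections to later items is the idea of correlated Poisson sampling, due to Bondesson and Thorburn [6]. Grafström and Matei [12] combine such a scheme with permanent random numbers. Our samplers build on these two ideas. The geometric levels, the unbiased truncation and the delayed rebalancing provide the worst-case guarantees.

## 7 Conclusions and perspectives

The occupancy fluctuations of OGB can be made independent of the cache size with an arbitrarily small constant overhead, at the same regret and asymptotic complexity. The rate $1/\varepsilon$ is optimal. With permanent randomness alone, the same overhead improves the spread only by a factor of $1-\varepsilon$.

For samplers tailored to OGB with small batches, two questions remain open: whether the logarithm in Theorem 2(b) is needed, and what the memoryless trade-off is. Our guarantees concern the standard deviation of the occupancy and do not give a hard cap. We have not optimized the constants or evaluated the samplers on traces.

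## A Proof of Theorem 1

A correction at one level creates a new error at the next. The following lemma shows that these errors contract, because the number of cached items is an integer. This keeps the bounds independent of the number of levels.

**Lemma 7.** *Let $n$ be an integer. Let the $\xi_i$ be independent, each supported on $\{0,1\}$ or on $\{0,-1\}$. Put $m=n+\sum_i\mathbb E\xi_i$, and suppose $\sum_i|\mathbb E\xi_i|\le|n|+s$ with $s\ge0$. Then*

$$\mathbb E\Big|n+\sum_i\xi_i\Big|\le\tfrac34|n|+2|m|+2\sqrt s.$$

*Proof.* The variance is at most $|n|+s$, so the left side is at most $|m|+\sqrt{|n|}+\sqrt s$. This suffices unless $|n|=1$ and $s<1$.

In that case, assume $n=-1$ by symmetry. Write $\sum_i\xi_i=X_+-X_-$, where $X_\pm$ count the values $\pm1$ and have means $\mu_\pm$. The left side is at most

$$\mathbb E|X_+-1|+\mu_-=\mu_++\mu_--1+2\Pr(X_+=0)\le s+2e^{-\mu_+}.$$

Since $\mu_+\ge(1-|m|)_+$, we have $e^{-\mu_+}\le e^{-1}+|m|$. Finally, $2/e<3/4$ and $s\le\sqrt s$. ∎

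**Lemma 8.** *If $\|f-h\|_1\le k$, then*

$$\mathbb E(|x(h,f)|-C)^2=O(k),\qquad \mathbb E\|x(h,f)-x(f,f)\|_1=O(\sqrt k).$$

*Proof.* **Residual errors.** For one run of Rebalance$(h)$, put $R_\ell=I_\ell-Z_\ell$. Since $\sum_{\ell(i)=\ell}(q_i-h_i)=-Z_{\ell-1}$,

$$\sum_{\ell(i)\le\ell}(y_i-h_i)=Z_\ell+\sum_{j\le\ell}R_j.\tag{8}$$

Given $\mathcal G_{\ell-1}$, the variable $I_\ell$ is a sum of independent centered Bernoulli variables, with variance at most $2W_\ell$. Lemma 4 gives $|Z_\ell|,|R_\ell|\le|I_\ell|+32$. Since $Z_\ell=0$ unless level $\ell$ is regular,

$$\mathbb EZ_\ell^2=O(v_\ell),\qquad \mathbb E[M_{\ell+1}^2\mid\mathcal G_0]=O(1/k).\tag{9}$$

On an active level, $R_\ell=0$ unless the level is irregular or $|I_\ell|>v_\ell/8-1$. By the Chernoff and Bernstein inequalities, this exception has probability $O(e^{-c v_\ell})$ for an absolute $c>0$. Also $\mathbb EI_\ell^4=O(v_\ell^2)$, so Cauchy–Schwarz bounds $\mathbb ER_\ell^2$. On an inactive level, $R_\ell=I_\ell$. Hence

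$$\|R_\ell\|_{L^2}=\begin{cases}O(1/v_\ell)&\text{if }v_\ell\ge k,\\ O(\sqrt{v_\ell})&\text{if }v_\ell<k.\end{cases}\tag{10}$$

Put $k_\ell=2^{-\ell}k$ and $d_\ell=\sum_{\ell(i)=\ell}|f_i-h_i|$. Then $\mathbb Ed_\ell\le k_\ell$ and $\mathbb Ed_\ell^2\le k_\ell^2+k_\ell$. As $d_\ell$ is $\mathcal G_0$-measurable, (9) gives

$$\sum_\ell\|M_\ell(h)\,d_\ell\|_{L^2}=O(\sqrt k).\tag{11}$$

**The occupancy.** By (8) and (10), $|x(h,h)|-C=\sum_\ell R_\ell$ has $L^2$ norm $O(\sqrt k)$.

Let $\delta_i$ be the change of the threshold of item $i$ between $x(h,h)$ and $x(h,f)$. The variables $x(h,f)_i-x(h,h)_i-\delta_i$ are orthogonal: those of level $\ell$ are independent and centered given $\mathcal G_{\ell-1}$. By (3), their second moments sum to at most $k$.

Since $\sum_i(f_i-h_i)=0$, we also have $|\sum_i\delta_i|\le\sum_\ell|M_\ell(h)|d_\ell$. The first claim follows from (11).

**Changing the anchor.** Let $\Delta$ denote a value in Rebalance$(f)$ minus the corresponding value in Rebalance$(h)$. We have

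$$W_{\ell+1}(f)\,|\Delta M_{\ell+1}|\le|\Delta Z_\ell|+|M_{\ell+1}(h)|\,d_{\ell+1}.\tag{12}$$

The expected number of flips at level $\ell+1$ equals the expectation of the left side. There are none at level $1$. By (11), it suffices to prove $\sum_\ell\mathbb E|\Delta Z_\ell|=O(\sqrt k)$.

Let $1,\ldots,A$ be the levels active in both runs, with $A\ge0$. Since $|\Delta v_\ell|\le k$, both runs have $v_{A+1}<2k$. Level $A+1$ therefore contributes $O(\sqrt k)$ by (9). Higher levels are inactive and contribute nothing.

For $0\le\ell\le A$, define

$$n_\ell=\sum_{\ell(i)\le\ell}\Delta y_i,\qquad e_\ell=n_\ell-\Delta Z_\ell,\qquad \phi_\ell=\sum_{\ell(i)=\ell}(f_i-h_i).$$

By (8),

$$e_\ell=-\sum_{\ell(i)>\ell}(f_i-h_i)+\sum_{j\le\ell}\Delta R_j.$$

The first sum, like $\phi_\ell$, has mean zero and variance at most $k_\ell$. Both runs have $v_j\ge2^{A-j}k$ for $j\le A$. Thus (10) gives

$$\mathbb E|\phi_\ell|\le\sqrt{k_\ell},\qquad \mathbb E|e_\ell|\le\sqrt{k_\ell}+O(2^{\ell-A}).\tag{13}$$

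Given $\mathcal G_{\ell-1}$, the variables $\Delta y_i$ of level $\ell$ are independent. Each is supported on $\{0,1\}$ or $\{0,-1\}$ and has mean $\Delta q_i$. These means satisfy

$$n_{\ell-1}+\sum_{\ell(i)=\ell}\Delta q_i=e_{\ell-1}+\phi_\ell$$

and, by (12),

$$\sum_{\ell(i)=\ell}|\Delta q_i|\le2d_\ell+W_\ell(f)|\Delta M_\ell|\le|n_{\ell-1}|+|e_{\ell-1}|+3d_\ell.$$

Lemma 7 and Jensen's inequality give

$$\mathbb E|n_\ell|\le\tfrac34\mathbb E|n_{\ell-1}|+2\mathbb E|e_{\ell-1}|+2\sqrt{k_\ell}+2\sqrt{\mathbb E|e_{\ell-1}|+3k_\ell}.$$

By (13), the last three terms sum to $O(\sqrt k)$ over $1\le\ell\le A$. Since $n_0=0$, we get $\sum_{\ell\le A}\mathbb E|n_\ell|=O(\sqrt k)$. Finally, $|\Delta Z_\ell|\le|n_\ell|+|e_\ell|$. ∎

*Proof of Theorem 1.* Every output of Algorithm 1 has $\|f_t-h\|_1<k$. By Lemma 8, the spread is $O(\sqrt k)$.

Consider the period from one anchor to the next, with movement $P'\ge k$. By (3), only its last step can waste flips. For the analysis, traverse this step along a straight segment. Change the anchor whenever the movement since the previous anchor reaches $k$, and also at the endpoint $f$.

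This walk ends at $x(f,f)$, as the algorithm does. It makes at most $\lceil P'/k\rceil\le2P'/k$ anchor changes. By (3), Lemma 8 and the triangle inequality, the period wastes $O(P'/\sqrt k)$ flips. An unfinished final period wastes none.

The overhead is therefore $O(1/\sqrt k)$, and a suitable $k=\Theta(\varepsilon^{-2})$ makes it at most $\varepsilon$. If $k>C$, no level is active, so the sampling is independent and has spread $\sqrt C$. The running time was bounded in Section 4.3. ∎

## B Proof of Theorem 3(b)

Put $\beta=C^{-1/4}$, $L=4\sqrt{C\ln C}$ and $\theta=\varepsilon-3\beta$. Independent sampling suffices if $\theta\le0$ or if $C$ is below an absolute constant, so assume otherwise.

**The sampler.** Assign each item independently to level 2 with probability $\beta$, and to level 1 otherwise. On level 1, set $x_i=\mathbf 1\{p_i\le f_i\}$. Define $I$ and $Y$ for these items by Lemma 4, with all $a_i=0$. Then $|Y|\le L+C/L\le2L$.

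Let $W$ be the sum of $w(f_i)$ over level 2. On that level, set $x_i=\mathbf 1\{p_i\le q_i\}$, where

$$q_i=f_i-\theta Y\alpha_i,\qquad \alpha_i=\frac{w(f_i)}{\max\{W,2L\}}.$$

We have $q_i\in[0,1]$, and $Y$ has mean zero given the levels. The sampler is thus memoryless and preserves the probabilities. The implementation of Section 4.3 applies with a constant number of classes, so the multiplier can be recomputed at every refresh in $O(\log N)$ time.

For large $C$, Bernstein's inequality gives the following bound for any sum $I'$ of independent centered Bernoulli variables with variance at most $C$:

$$\Pr(|I'|>L-2)\le C^{-4}.\tag{14}$$

**Overhead.** Take two states at distance $d=d_1+d_2$, split by level, and let $\Delta$ denote differences between them. Condition on the levels.

Level 1 has $d_1$ expected flips. Since $\sum_i\alpha_i\le1$ and $\sum_i|\Delta\alpha_i|\le d_2/L$, the expected number at level 2 is

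$$\mathbb E\sum_i|\Delta q_i|\le3d_2+\theta\,\mathbb E|\Delta Y|.$$

The total mass of level 1 changes by at most $d_2$, so $\mathbb E|\Delta I|\le d_1+d_2=d$.

It remains to bound the change of $Y-I$. Let $D=\sum_{\ell(i)=1}(1-x_i)f_i\in[0,C]$. Then

$$Y-I=I\,(g(I)-1)+D\,(g(I)-g(I+1)).$$

This function vanishes for $|I|\le L-1$. For large $C$, it is $C$-Lipschitz in each of $I$ and $D$.

Change the level-1 probabilities one at a time, making decreases first so that their sum stays at most $C$. A change of $f_i$ by $\delta$ changes each of $I$ and $D$ by at most $2|\delta|$ in expectation over $p_i$. It affects $Y-I$ only if the other terms of $I$ sum to more than $L-2$ in absolute value. This event is independent of $p_i$, so (14) gives

$$\mathbb E|\Delta(Y-I)|\le4C^{-3}d\le\beta d.$$

Since $\mathbb Ed_2=\beta d$, the expected number of flips is at most $(1+\theta+3\beta)d=(1+\varepsilon)d$.

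**Spread.** Put $\alpha=\sum_i\alpha_i=\min\{1,W/(2L)\}$. Then

$$|x|-C=(1-\theta)I+\theta(1-\alpha)I+\theta\alpha(I-Y)+\sum_{\ell(i)=2}(x_i-q_i).$$

The first and last terms have $L^2$ norms at most $(1-\theta)\sqrt C$ and $\sqrt{\beta C}$. The third has norm $O(1)$, by Lemma 4, (14), the bound $\mathbb EI^4=O(C^2)$ and Cauchy–Schwarz.

For the second term, let $V=\sum_{i=1}^Nw(f_i)$. Its squared norm is at most $V\Pr(W<2L)$. If $\beta V<4L$, this is at most $4L/\beta$. Otherwise Chebyshev's inequality gives $\Pr(W<2L)\le4/(\beta V)$, and the same bound holds.

Adding the four norms, the spread is at most

$$(1-\varepsilon+3\beta)\sqrt C+\sqrt{4L/\beta}+\sqrt{\beta C}+O(1)=(1-\varepsilon)\sqrt C+O\big(C^{3/8}\log^{1/4}C\big).\qquad∎$$
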